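# Censored Learning Curves: Optimal Simple Regret for Non-stochastic Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stochastic infinite-armed bandits, the model behind Hyperband. A learner divides $T$ training steps among randomly drawn configurations and must return one whose limiting loss is nearly optimal. Losses converge at an unknown rate $t^{-1/\alpha}$, and a fraction of order $x^\beta$ of the configurations is $x$-optimal. Hyperband guarantees simple regret of about $(\log^3T/T)^{1/\max\{\alpha,\beta\}}$. We determine the optimal adaptive rate: it is $T^{-1/\beta}$ if $\alpha<\beta$ and $(\log T/T)^{1/\alpha}$ otherwise. If the optimal loss is known, the rate for $\alpha>\beta$ improves to $T^{-1/\alpha}$, and adaptation costs only a constant factor. Our approach treats early stopping as resource allocation with threshold-censored feedback. Beyond power laws, it gives the optimal error exponent, up to universal constants, for every finite family of convergence profiles.

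## 1 Introduction

Early stopping censors information. Take a practitioner who has a fixed number of training steps with which to tune a model. An excellent configuration may look ordinary until its training passes some threshold. If it is stopped earlier, its quality is never observed. Neither the threshold nor the frequency of such configurations is known, so the practitioner cannot tell whether to try more configurations or to train each for longer.

There are two main ways of dealing with this. One uses a prior on the learning curves or their final values (Streeter, 2019; Hennig et al., 2026). The other hedges over early-stopping schedules, as Hyperband does (Li et al., 2018). For the power-law model, Li et al. (2018, Section 5) prove simple regret $(\log^3T/T)^{1/\max\{\alpha,\beta\}}$, up to iterated logarithms. Their argument can shed one of the three logarithms when $\alpha\ne\beta$. To our knowledge, the optimal rate has remained open. We determine it, with matching upper and lower bounds.

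| | $\alpha<\beta$ | $\alpha=\beta$ | $\alpha>\beta$ |
|---|---|---|---|
| Hyperband bound | $(\log^3T/T)^{1/\beta}$ | $(\log^3T/T)^{1/\alpha}$ | $(\log^3T/T)^{1/\alpha}$ |
| Optimal, nothing known | $T^{-1/\beta}$ | $(\log T/T)^{1/\alpha}$ | $(\log T/T)^{1/\alpha}$ |
| Optimal, optimal loss known | $T^{-1/\beta}$ | $(\log T/T)^{1/\alpha}$ | $T^{-1/\alpha}$ |

We build on the treatment of censored semi-bandits by Verma et al. (2019). They observe that an unknown threshold matters only through the allocation it calls for. They then locate a suitable allocation with a test that errs in only one direction.

We first consider a learner who knows only $T$. We replace each instance by the allocation it calls for, and show that adapting to any finite family of such allocations is equivalent to a static allocation problem. This guides both our algorithm and our lower bounds. We then consider a learner who also knows the optimal loss, for example that it is zero. A one-sided test now becomes available, and a search based on it replaces hedging.

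**Related Work:** Successive Halving is due to Karnin et al. (2013). Jamieson and Talwalkar (2016) analyzed it for non-stochastic losses. The model, the geometric grid of brackets and the elimination argument in Lemma 1 come from the latter paper and from Li et al. (2018). Our first algorithm differs from Hyperband in how it divides the budget among brackets and rungs.

Luby et al. (1993) show that an unknown restart threshold costs a logarithmic factor. Our lower bounds extend their idea of charging the budget to many disjoint scales. Streeter (2019) shows that restarting a fixed stopping rule is optimal when the curve distribution is known. Our one-sided test has that form.

Carpentier and Valko (2015) and Gong and Sellke (2023) study stochastic infinite-armed bandits, where the convergence rate is known. Fiegel et al. (2020) adapt to an unknown fidelity bias, up to logarithmic factors, when the objective is smooth. Locatelli and Carpentier (2018) show that knowing the optimal value helps adaptation for cumulative regret in continuum-armed bandits.

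## 2 Problem Setting

Each arm $i$ has a limit $\nu_i\in[0,1]$ and a sequence of losses $\ell_i(1),\ell_i(2),\dots$ Limits are drawn from a distribution function $F$. The smallest point of its support, $\nu_*$, is the *optimal loss*. A non-increasing *envelope* $\gamma$ satisfies $|\ell_i(t)-\nu_i|\le\gamma(t)$ for all $i$ and $t$. Both $F$ and $\gamma$ are unknown.

> **Learning protocol.** For at most $T$ rounds:
> 1. **Learner** pulls an old arm or a new one. The limit of a new arm is drawn from $F$ independently of the past, and is hidden.
> 2. **Environment** reveals $\ell_i(t)$ if this is the $t$-th pull of arm $i$. It may choose any value within $\gamma(t)$ of $\nu_i$, based on the past.
>
> The learner then returns an arm $\hat\imath$ and incurs the simple regret $r_T=\nu_{\hat\imath}-\nu_*$.

Our upper bounds hold against every such environment. Our lower bounds use only i.i.d., non-increasing loss sequences in $[0,1]$.

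For $\alpha,\beta>0$ and $c\ge1$, the power-law class $\mathcal P(\alpha,\beta,c)$ consists of the instances with
$$\gamma(t)=c\,t^{-1/\alpha},\qquad x^\beta/c\le F(\nu_*+x)\le c\,x^\beta\quad(0\le x\le1).$$
The upper bound on $F$ then holds for all $x\ge0$. For a given policy, let $\mathcal R_T(\alpha,\beta,c)$ be the supremum of $\mathbb E[r_T]$ over this class. The last two rows of the table are
$$\psi_T=\begin{cases}T^{-1/\beta}&\alpha<\beta\\(\log T/T)^{1/\alpha}&\alpha\ge\beta,\end{cases}\qquad
\phi_T=\begin{cases}T^{-1/\max\{\alpha,\beta\}}&\alpha\ne\beta\\(\log T/T)^{1/\alpha}&\alpha=\beta.\end{cases}$$
We write $\rho=\beta/\alpha$. Constants $C,C_1,C_2$ depend only on $(\alpha,\beta,c)$, and $C$ may change between occurrences. All proofs are in the supplementary material.

## 3 Unknown Optimal Loss

A *bracket* with $n$ arms and integer widths $w_1,\dots,w_K\ge1$ works as follows. At rung $0$, it pulls $n$ new arms once each. At rung $k\ge1$, it keeps the $w_k$ surviving arms with the smallest $\ell_i(2^{k-1})$, or all of them if fewer remain, and brings each to $2^k$ pulls. It uses at most $n+\sum_k2^kw_k$ pulls.

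A *bracket policy* runs several brackets with the same $K$. Among all arms that reach rung $K$, it returns the one with the smallest $\ell_i(2^K)$.

Given an accuracy $\varepsilon$, call a rung $k\in\{1,\dots,K\}$ *active* if $\gamma(2^{k-1})>\varepsilon$. Put
$$q_k=F\big(\nu_*+\varepsilon+2\gamma(2^{k-1})\big).$$
This bounds the fraction of arms that can look as good as an $\varepsilon$-optimal arm on entry to rung $k$.

**Lemma 1.** *Let $W\ge1$ and $\gamma(2^K)\le\varepsilon$. Suppose one bracket of a bracket policy has $nF(\nu_*+\varepsilon)\ge W$, and has $w_k\ge8nq_k$ at every active rung. Then $\mathbb P(r_T>5\varepsilon)\le2e^{-W}$.*

The instance enters this lemma only through the number of arms needed at each rung. This suggests the following counterpart of the allocation equivalence of Verma et al. (2019).

**Definition 1.** A *profile* is a vector $\boldsymbol m$ of powers of two with $m_0\ge m_1\ge\dots\ge m_K\ge4$. An instance *fits* $\boldsymbol m$ at accuracy $\varepsilon$ if
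$$\gamma(2^K)\le\varepsilon,\qquad F(\nu_*+\varepsilon)\ge1/m_0,\qquad q_k\le m_k/m_0\ \text{ at every active rung.}$$

The definition places no parametric restriction on $F$ or $\gamma$. A single bracket serves all instances that fit a common profile.

### 3.1 Equivalence to a Static Allocation Problem

Let $\mathcal D$ be a finite nonempty family of profiles with the same $K$. Suppose the learner knows only that the instance fits some member of $\mathcal D$. For each value $n$ taken by $m_0$, merge the corresponding profiles, and then add up the costs:
$$a_{n,k}=\max\{m_k:\boldsymbol m\in\mathcal D,\ m_0=n\},\qquad Q(\mathcal D)=\sum_n\sum_{k=0}^K2^ka_{n,k}.$$
This allocation is fixed before any loss is seen. One might hope to do better by learning the profile along the way. Censoring prevents this.

Take a *base instance* whose arms are i.i.d. Fix a set $S$ of arm types, a rate $\mu\le1/2$ and a threshold $\theta$. Mark each arm whose type is in $S$ independently with probability $\mu$. Change the limit of a marked arm, and change its losses only from pull $\theta$ onward. We call the result a *censored alternative*. The mark is a Bernoulli variable that is visible only when the allocation reaches $\theta$. This is the feedback of censored semi-bandits with the inequality reversed.

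**Lemma 2.** *Let $N$ be the number of arms with type in $S$ that a policy pulls at least $\theta$ times on the base instance. On the censored alternative, the policy returns an unmarked arm with probability at least $\frac12\exp(-2\mu\,\mathbb E[N])$.*

**Theorem 1.** *Let $Q=Q(\mathcal D)$.*

*(a) There is a policy depending only on $\mathcal D$ and $T$ such that, whenever the instance fits a member of $\mathcal D$ at accuracy $\varepsilon$,*
$$\mathbb P(r_T>5\varepsilon)\le2e^{-\lfloor T/(8Q)\rfloor}.$$
*For $T\ge 8Q$, it is a bracket policy.*

*(b) For every $A\ge1$ there is an $\varepsilon>0$ with the following property. For every policy, some instance with $\nu_*=0$ fits a member of $\mathcal D$ at accuracy $\varepsilon$ and has*
$$\mathbb P(r_T>A\varepsilon)\ge\tfrac12e^{-16T/Q}.$$

Hence the minimax budget for error probability $\delta\le1/4$ is $\Theta(Q(\mathcal D)\log(1/\delta))$, with universal constants. In this minimax sense, no adaptive policy improves on the static allocation by more than a constant factor, whatever the family.

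**Lower bound:** A power-law class is smaller than the set of instances that fit its profiles, so it needs its own lower bound. We obtain one from censored alternatives that stay inside the class.

**Theorem 2.** *Let $\beta>0$ and $c\ge c_\beta:=\max\{2^{\beta+1},\,2/(1-2^{-\beta})\}$.*

*(a) Every policy, even one given $\alpha,\beta,c$ and $\nu_*$, has $\mathcal R_T(\alpha,\beta,c)\ge\phi_T/C$ for all $T\ge2$.*

*(b) Consider any policy that is given $T,\beta,c$, but neither $\alpha$ nor $\nu_*$. For all $0<\alpha_0<\alpha_1$ and $T\ge2$,*
$$\sup_{\alpha\in[\alpha_0,\alpha_1]}\frac{\mathcal R_T(\alpha,\beta,c)}{(\log T/T)^{1/\alpha}}\ge\frac18\exp\Big(-\frac{2\alpha_1^2}{\alpha_1-\alpha_0}\Big).$$
*Moreover, for Lebesgue-almost every $\alpha$, the ratio $\mathcal R_T(\alpha,\beta,c)/(\log T/T)^{1/\alpha}$ has a positive limit superior as $T\to\infty$.*

### 3.2 Algorithm: CLC-UO

Our algorithm for Censored Learning Curves with Unknown Optimum is a bracket policy. In the power-law class, a bracket with $n$ arms needs about $n2^{k(1-\rho)}$ pulls at rung $k$. This cost is concentrated at the first rungs if $\rho>1$, spread evenly if $\rho=1$, and concentrated at the last rungs if $\rho<1$. The three terms in Line 2 cover these three cases.

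> **CLC-UO.** Input: $T\ge40$.
> 1. Let $B=2^L$ be the largest power of two not exceeding $T/20$. Set $K=\lfloor\log_2(B/L)\rfloor$ and $R=2^K$.
> 2. For $0\le j\le L$ and $1\le k\le K$, set
> $$u_{j,k}=\frac{\sqrt{2^jB}}{k^2}+\sqrt{2^jR}\,\mathbf 1\{j\le K\}+\frac{R}{(K-k+1)^2}.$$
> 3. For each $j$, run a bracket with $2^j$ arms and widths $w_k=\lceil u_{j,k}/2^k\rceil$.
> 4. Among the arms that reach rung $K$, return the one with the smallest $\ell_i(R)$.

#### 3.2.1 Regret Upper Bound

**Theorem 3.** *CLC-UO uses at most $T$ pulls. On every instance of every class $\mathcal P(\alpha,\beta,c)$, and for every $W\ge1$,*
$$\mathbb P\big(r_T>C\,W^{2/\max\{\alpha,\beta\}}\psi_T\big)\le2e^{-W}.$$
*In particular, $\mathcal R_T(\alpha,\beta,c)\le C\psi_T$.*

**Corollary 1.** *CLC-UO is rate optimal. For $c\ge c_\beta$, no policy achieves $o(\psi_T)$ at any $\alpha\le\beta$. A policy that knows neither $\alpha$ nor $\nu_*$ can achieve it only on a null set of values $\alpha>\beta$.*

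This follows by comparing Theorems 2 and 3. Restarting with doubled budgets, and keeping the last completed output, removes the need to know $T$ at the cost of a constant factor.

## 4 Known Optimal Loss

Now suppose that $\nu_*$ is given. The rates $\psi_T$ and $\phi_T$ differ only when $\alpha>\beta$, so we concentrate on that case. The learner can test a guess $\sigma\ge0$ for the exponent $1/\alpha$ by comparing excess losses with a threshold curve.

The procedure $\mathrm{Test}(\sigma,R,d)$ may use $2^dR$ pulls. It draws new arms one at a time and pulls each up to $R$ times. It drops the current arm as soon as
$$\ell_i(t)-\nu_*>d\,t^{-\sigma}.$$
It returns the first arm that passes all $R$ checks. If its pulls run out first, it returns nothing.

**Lemma 3.** *Let $\alpha>\beta$. There is $d_0=d_0(\alpha,\beta,c)$ such that, for integers $d\ge d_0$ and $R\ge2$ and for $0\le\sigma\le1/\alpha$, $\mathrm{Test}(\sigma,R,d)$ returns an arm with probability at least $1-2e^{-d^2}$, conditionally on any past.*

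The test is one-sided, like the threshold test of Verma et al. (2019). A returned arm certainly has regret at most $dR^{-\sigma}+\gamma(R)$, even if the guess was wrong. An empty result is statistical evidence that $\sigma>1/\alpha$.

### 4.1 Algorithm: CLC-KO

There are about $\log T$ relevant guesses. A binary search among them would need about $\log\log T$ full-length tests. Our algorithm for Known Optimum avoids this factor by running one test per time scale and letting the incumbent arm supply the next guess.

> **CLC-KO.** Input: $T\ge256$ and $\nu_*$.
>
> *Threshold Search Phase*
> 1. Let $B=2^L$ be the largest power of two not exceeding $T/4$. Set $D=\lfloor(L-1)/2\rfloor$ and $R_d=B/4^d$. Let $g$ be a new arm.
> 2. For stages $d=D,D-1,\dots,2$:
>    - Bring $g$ to $R_d$ pulls, and set $v=\ell_g(R_d)-\nu_*$.
>    - If $v>0$, define $\sigma$ by $R_d^{-\sigma}=\min\{1,v/d^2\}$ and run $\mathrm{Test}(\sigma,R_d,d)$. If an arm is returned, it replaces $g$.
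>
> *Selection Phase*
>
> 3. Run CLC-UO with budget $B$ to obtain an arm $g'$.
> 4. Bring $g$ and $g'$ to $B$ pulls each, and return the one with the smaller loss.

**Threshold Search Phase:** Each stage asks for an arm whose observed excess loss is $d$ times smaller than the incumbent's. Success gives progress. An empty result indicates that the incumbent is already within a factor $O(d^2)$ of the resolution $\gamma(R_d)$. The stage budgets grow geometrically, so their sum is of order $T$.

**Selection Phase:** The search handles $\alpha>\beta$, and CLC-UO handles $\alpha\le\beta$. The final comparison chooses between them.

#### 4.1.1 Regret Upper Bound

**Theorem 4.** *CLC-KO uses at most $T$ pulls and has $\mathcal R_T(\alpha,\beta,c)\le C\phi_T$ for all $\alpha,\beta>0$ and $c\ge1$.*

**Corollary 2.** *For all $\alpha,\beta$ and $c\ge c_\beta$, CLC-KO is within a constant factor of the best policy that is also given $(\alpha,\beta,c)$.*

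This follows from Theorem 4 and Theorem 2(a). The gain relies on the power-law structure, since Theorem 1(b) holds even when $\nu_*$ is known.

## 5 Conclusion and Future Extensions

We determined the optimal adaptive simple regret in the power-law model of Hyperband, both with and without knowledge of the optimal loss. Adaptation costs a factor $\log T$ in budget when $\alpha>\beta$ and the optimal loss is unknown. In every other case it costs a constant. For general families of profiles, the explicit quantity $Q(\mathcal D)$ determines the required budget.

The constants in Theorems 3 and 4 grow as $\alpha$ approaches $\beta$, and a bound that is sharp uniformly across this transition remains to be found. Our results are theoretical, and we have not evaluated the algorithms empirically.

---

# Supplementary Material

We use one form of the Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb E[X]\le M$, then
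$$\mathbb P(X\ge4M)\le(e^3/4^4)^M\le e^{-2M}.\tag{1}$$

## A Proofs related to Section 3

### A.1 Proof of Lemma 1

Let $g$ be an arm with the smallest limit in the given bracket. Then $\nu_g\le\nu_*+\varepsilon$, except with probability $(1-F(\nu_*+\varepsilon))^n\le e^{-W}$.

For an active rung $k$, let $X_k$ count the arms of the bracket whose limit is at most $\nu_*+\varepsilon+2\gamma(2^{k-1})$. It is binomial with mean $nq_k\ge W$. For each integer $i\ge0$, group together the active rungs with $2^iW\le nq_k<2^{i+1}W$.

Since $\gamma$ is non-increasing, the first rung of a group has the largest $X_k$ in that group. By (1) with $M=2^{i+1}W$, this count is below $8\cdot2^iW$, except with probability $e^{-4\cdot2^iW}$. Every rung in the group has $w_k\ge8\cdot2^iW$. Therefore $X_k\le w_k$ at all active rungs, except with probability
$$\sum_{i\ge0}e^{-4\cdot2^iW}\le e^{-W}.$$

Assume that both good events hold. Any arm $i$ with $\ell_i(2^{k-1})\le\ell_g(2^{k-1})$ satisfies $\nu_i\le\nu_g+2\gamma(2^{k-1})$.

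- At an active rung, there are at most $X_k\le w_k$ such arms, including $g$. So $g$ is not removed, however ties are broken.
- If $g$ is removed at an inactive rung, every arm that is kept has limit at most $\nu_g+2\varepsilon$. The same then holds for all later survivors.

In either case, an arm with limit at most $\nu_*+3\varepsilon$ reaches rung $K$. The final comparison loses at most $2\gamma(2^K)\le2\varepsilon$. ∎

### A.2 Proof of Lemma 2

Condition on the sequence of base arms and on the policy's internal randomness. This fixes the run on the base instance, including the $N$ arms in question and the returned arm.

The marks are independent, so with probability at least $(1-\mu)^{N+1}$ none of these arms is marked. On that event, induction over the rounds shows that the run on the alternative has the same observations as the base run. It therefore returns the same, unmarked, arm.

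For $\mu\le1/2$ we have $(1-\mu)^{N+1}\ge\frac12e^{-2\mu N}$. Taking expectations and applying Jensen's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

**(a)** Put $W=\lfloor T/(8Q)\rfloor$. The claim is trivial if $W=0$. Otherwise, for each $n$, run a bracket with $Wn$ arms and widths $8Wa_{n,k}$. Since $a_{n,0}=n$, this uses at most $8WQ\le T$ pulls. If the instance fits $\boldsymbol m$, the bracket for $n=m_0$ satisfies the hypotheses of Lemma 1.

**(b)** Let $J=\max_{\boldsymbol m\in\mathcal D}\log_2m_0$ and $\varepsilon=4^{-J}/(2A)$. In the base instance, each arm has a type in $\{0,\dots,J\}$, with $\mathbb P(\text{type}\ge b)=2^{-b}$. An arm of type $b$ has the constant loss $4^{-b}$.

*Finding a neglected type and rung.* Let $N_{b,k}$ count the arms of type $b$ that the policy pulls at least $2^k$ times on the base instance. For every $t\ge1$, the powers of two not exceeding $t$ sum to at most $2t$. Hence
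$$\sum_{b,k}2^kN_{b,k}\le2T.\tag{2}$$

Call $(b,k)$ *occupied* if some $\boldsymbol m\in\mathcal D$ has $m_k/m_0=2^{-b}$. Let $M_{b,k}$ be the largest $m_k$ among those profiles.

For fixed $(b,k)$, consider the numbers $a_{n,k}$ with $a_{n,k}/n=2^{-b}$. They are distinct powers of two, each at most $M_{b,k}$, so their sum is at most $2M_{b,k}$. Consequently
$$Q\le2\sum_{(b,k)\text{ occupied}}2^kM_{b,k}.$$
Together with (2), this yields an occupied pair with
$$\mathbb E[N_{b,k}]\le4TM_{b,k}/Q.\tag{3}$$
Fix this pair and a profile $\boldsymbol m$ that attains $M_{b,k}$. Since $m_k\ge4$, we have $b<J$, so type $b$ has probability $2^{-b-1}$.

*The alternative.* Mark arms of type $b$ with probability $\mu=2/m_k\le1/2$. A marked arm has limit $0$, and has loss $0$ from pull $2^k$ onward. Then $\nu_*=0$, and $\gamma(t)=4^{-b}\mathbf 1\{t<2^k\}$ is an envelope. This instance fits $\boldsymbol m$ at accuracy $\varepsilon$:

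- We have $\gamma(2^K)=0$.
- Marked arms have probability $2^{-b-1}\mu=1/m_0$.
- An active rung $k'$ has $k'\le k$. Since $\varepsilon+2\cdot4^{-b}<4^{-(b-1)}$, only types $b$ and higher contribute to $q_{k'}$. Thus $q_{k'}\le2^{-b}=m_k/m_0\le m_{k'}/m_0$.

Every unmarked arm has regret at least $4^{-J}>A\varepsilon$. By Lemma 2 and (3), one is returned with probability at least $\frac12e^{-16T/Q}$. ∎

### A.4 Proof of Theorem 2

*Construction.* Fix $0<\Delta\le y\le1$ and $\Delta\le z\le1$. In the base instance, each arm has a type $U\in[0,1]$ with $\mathbb P(U\le u)=u^\beta$, and has the constant loss $(z+U)/2$. This instance depends only on $z$ and $\beta$.

Mark the arms with $U\in(y/2,y]$ with probability $\mu=\frac12(\Delta/y)^\beta$. A marked arm has limit $(z-\Delta+\Delta V)/2$, where $V$ is an independent copy of $U$. Its loss equals this limit from pull $\theta=\lceil y^{-\alpha}\rceil$ onward. Thus $\nu_*=(z-\Delta)/2$, and every unmarked arm has regret at least $\Delta/2$.

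*Membership in the class.* If $t<\theta$, then $t<y^{-\alpha}$. At such times, the loss of a marked arm is within $(y+\Delta)/2\le y\le t^{-1/\alpha}$ of its limit. So the envelope condition holds.

Marked arms have probability $\kappa\Delta^\beta$, where $\kappa=(1-2^{-\beta})/2$. For $x\in[0,1]$,
$$F(\nu_*+x)=\kappa\min\{2x,\Delta\}^\beta+\mathbb P(\text{unmarked},\ U\le2x-\Delta).$$
This is at most $2(2x)^\beta$. If $x\le\Delta$, the first term is at least $\kappa x^\beta$. If $x>\Delta$, the second is at least $\frac12\mathbb P(U\le x)\ge\kappa x^\beta$. Hence the alternative belongs to $\mathcal P(\alpha,\beta,c)$ for every $c\ge c_\beta$.

*The basic inequality.* Let $T_y$ be the expected number of pulls that the policy spends on types in $(y/2,y]$ on the base instance. In Lemma 2 we have $\mathbb E[N]\le T_y/\theta\le y^\alpha T_y$. Therefore
$$\mathcal R_T(\alpha,\beta,c)\ge\frac\Delta4\exp\big(-\Delta^\beta y^{\alpha-\beta}T_y\big).\tag{4}$$
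For a fixed base instance, $\sum_{i\ge0}T_{2^{-i}}\le T$, because the type intervals are disjoint. Put $\Lambda=\log_2(T/\log T)$. Since $\log T\le\sqrt T$, we have $\Lambda\ge\frac12\log T$.

**(a)** Take $z=\Delta$, so that every alternative has $\nu_*=0$. On the base instance, run the policy with the same inputs as on the alternatives.

- If $\alpha<\beta$, take $y=1$ and $\Delta=T^{-1/\beta}$. Then (4) gives $\mathcal R_T\ge\Delta/(4e)$.
- If $\alpha>\beta$, take $y=\Delta=T^{-1/\alpha}$. Again $\mathcal R_T\ge\Delta/(4e)$.
- If $\alpha=\beta$, take $\Delta=(\log T/T)^{1/\alpha}$. At least $\Lambda/\alpha$ values $y=2^{-i}$ lie in $[\Delta,1]$, so one of them has $T_y\le\alpha T/\Lambda$. Then (4) gives $\mathcal R_T\ge\Delta e^{-2\alpha}/4$.

**(b)** Take $z=1$. The base instance and the policy's inputs now do not depend on $\alpha$, and so neither do the numbers $T_{2^{-i}}$. For each $\alpha>0$, set
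$$i(\alpha)=\lceil\Lambda/\alpha\rceil,\qquad y=\Delta=2^{-i(\alpha)},\qquad f_T(\alpha)=\frac{\log T}{T}\,T_{2^{-i(\alpha)}}.$$
Then $\frac12(\log T/T)^{1/\alpha}\le\Delta\le(\log T/T)^{1/\alpha}$, and (4) gives
$$\frac{\mathcal R_T(\alpha,\beta,c)}{(\log T/T)^{1/\alpha}}\ge\frac18e^{-f_T(\alpha)}.\tag{5}$$

If $\alpha<\alpha'\le\alpha_1$ and $i(\alpha)=i(\alpha')$, then $\Lambda/\alpha-\Lambda/\alpha'<1$, and so $\alpha'-\alpha<\alpha_1^2/\Lambda$. Each level set of $i(\cdot)$ in $(0,\alpha_1]$ thus has length at most $\alpha_1^2/\Lambda$. It follows that
$$\int_0^{\alpha_1}f_T(\alpha)\,d\alpha\le\frac{\log T}{T}\cdot\frac{\alpha_1^2}{\Lambda}\sum_iT_{2^{-i}}\le2\alpha_1^2.$$
Some $\alpha\in[\alpha_0,\alpha_1]$ therefore has $f_T(\alpha)\le2\alpha_1^2/(\alpha_1-\alpha_0)$. With (5), this proves the first claim.

By Fatou's lemma, $\liminf_Tf_T(\alpha)<\infty$ for almost every $\alpha\le\alpha_1$. Since $\alpha_1$ is arbitrary, (5) proves the second claim. ∎

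### A.5 Proof of Theorem 3

*Budget.* We use $\sum_{i\ge0}2^{-i/2}<3.5$ and $\sum_{k\ge1}k^{-2}<1.65$, together with $KR\le B$ and $(L+1)R\le2B$.

Rung $0$ costs at most $2B$ over all brackets. Summed over $j$ and $k$, the three terms of $u_{j,k}$ contribute at most $5.8B$, $3.5B$ and $3.3B$. Rounding the widths adds at most $2R(L+1)\le4B$. The total is below $20B\le T$.

*Choice of a bracket.* Let $H=B$ if $\rho>1$, and $H=R$ otherwise. Set
$$\varepsilon=(\lambda W^2/H)^{1/\max\{\alpha,\beta\}},$$
where $\lambda\ge2c$ is a sufficiently large constant depending only on $(\alpha,\beta,c)$. Since $B>T/40$ and $R>B/(2L)$, it suffices to verify the hypotheses of Lemma 1 for this $\varepsilon$. We may assume $\varepsilon\le1$, because $r_T\le1$.

If $\rho\le1$, then $\gamma(R)\le\varepsilon$ once $\lambda\ge c^\alpha$. If $\rho>1$, then $1/\alpha>1/\beta$, so for large $\lambda$ and every $B$,
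$$\gamma(R)\le c(2L/B)^{1/\alpha}\le(\lambda/B)^{1/\beta}\le\varepsilon.$$

Let $n=2^j$ be the smallest power of two that is at least $cW\varepsilon^{-\beta}$. Then $nF(\nu_*+\varepsilon)\ge W$, and
$$n\le2cW\varepsilon^{-\beta}\le2cH/\lambda\le H.\tag{6}$$
In particular, the algorithm runs this bracket. At an active rung,
$$q_k\le F\big(\nu_*+3\gamma(2^{k-1})\big)\le C_12^{-k\rho},\qquad C_1=c(3c)^\beta2^\rho.$$
It remains to show that, at every active rung,
$$u_{j,k}\ge8C_1n2^{k(1-\rho)}.\tag{7}$$

*Case $\rho>1$.* By (6), the first term of $u_{j,k}$ is at least $n\sqrt{\lambda/(2c)}/k^2$. Since $\sup_kk^22^{k(1-\rho)}<\infty$, (7) holds for large $\lambda$.

*Case $\rho=1$.* By (6), we have $j\le K$, and the second term is at least $n\sqrt{\lambda/(2c)}$. So (7) holds for large $\lambda$.

*Case $\rho<1$.* Write $h=\lambda W^2$ and $x=2^{k-K}$. Then $\varepsilon^{-\alpha}=R/h$, and an active rung has $x<2c^\alpha/h$. By the first inequality in (6),
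$$\begin{aligned}
n2^{k(1-\rho)}&\le2cWR\,h^{-\rho}x^{1-\rho}\\
&\le2cWR\,h^{-\rho}(2c^\alpha/h)^{(1-\rho)/2}\,x^{(1-\rho)/2}\\
&\le C_2\lambda^{-1/2}R\,2^{-(K-k)(1-\rho)/2}.
\end{aligned}$$
The last step uses $Wh^{-(1+\rho)/2}\le Wh^{-1/2}=\lambda^{-1/2}$, and $C_2$ does not depend on $\lambda$. Since $\sup_{i\ge0}(i+1)^22^{-i(1-\rho)/2}<\infty$, the third term of $u_{j,k}$ gives (7) for large $\lambda$.

Lemma 1 now gives the tail bound. The algorithm does not depend on $W$, so integrating this bound gives $\mathbb E[r_T]\le C\psi_T$. ∎

## B Proofs related to Section 4

### B.1 Proof of Lemma 3

Take $d\ge1+c$. Since $\sigma\le1/\alpha$, we have $\gamma(t)\le ct^{-\sigma}$ and $\sigma\beta\le\rho<1$. Let $n=\lceil cd^2R^{\sigma\beta}\rceil$, and generate the limits of the test's first $n$ arms in advance. They are i.i.d. and independent of the past.

An arm with $\nu_i-\nu_*\le R^{-\sigma}$ passes every check, because for $t\le R$,
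$$\ell_i(t)-\nu_*\le R^{-\sigma}+ct^{-\sigma}\le d\,t^{-\sigma}.$$
Such arms have probability at least $R^{-\sigma\beta}/c$. So one of the first $n$ arms is of this kind, except with probability $e^{-d^2}$.

An arm receives pull $t+1$ only if it passes check $t$. This requires $\nu_i-\nu_*\le(d+c)t^{-\sigma}\le2dt^{-\sigma}$. Its number of pulls is therefore at most
$$Z_i=1+\#\{1\le t<R:\ \nu_i-\nu_*\le2dt^{-\sigma}\}\le R.$$
The $Z_i$ are i.i.d., and
$$\mathbb E[Z_i]\le1+c(2d)^\beta\sum_{t=1}^{R}t^{-\sigma\beta}\le\frac{2c(2d)^\beta R^{1-\sigma\beta}}{1-\rho}.$$
Since $n\le2cd^2R^{\sigma\beta}$, the sum $\sum_{i\le n}Z_i/R$ has mean at most $4c^2d^2(2d)^\beta/(1-\rho)$. For large $d$, this is at most $2^{d-2}$.

By (1), the first $n$ arms need fewer than $2^dR$ pulls, except with probability $e^{-2^{d-1}}$. This is at most $e^{-d^2}$ for $d\ge7$. Outside the two exceptional events, the test returns an arm. ∎

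### B.2 Proof of Theorem 4

*Budget.* The search uses at most $\sum_{d\ge2}(1+2^d)R_d\le B$ pulls. The selection phase uses at most $3B$. The total is at most $4B\le T$.

*Reduction to the search.* The final comparison gives
$$r_T\le\min\{\nu_g,\nu_{g'}\}-\nu_*+2cB^{-1/\alpha}.$$
For $\alpha\le\beta$, the result follows from Theorem 3. For $\alpha>\beta$, it suffices to prove that $\mathbb E[\nu_g-\nu_*]\le CB^{-1/\alpha}$ at the end of the search.

Let $x_d$ be the regret of the incumbent after stage $d$, and let $x_{D+1}$ be that of the initial arm. For $d\le D+1$, put
$$\gamma_d=cR_d^{-1/\alpha}=c\,4^{d/\alpha}B^{-1/\alpha}.$$
Enlarge the integer $d_0\ge2$ of Lemma 3 so that
$$2\cdot4^{1/\alpha}(d+1)^2/d+2\le2d^2\qquad\text{for all }d\ge d_0.\tag{8}$$
If $D<d_0$, then $B$ is bounded by a constant and there is nothing to prove. Assume $D\ge d_0$.

*One stage.* At stage $d$ we have $|v-x_{d+1}|\le\gamma_d$. A returned arm has observed excess loss at most $dR_d^{-\sigma}\le v/d$. Hence, when an arm is returned,
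$$x_d\le x_{d+1}/d+2\gamma_d.\tag{9}$$
Otherwise $x_d=x_{d+1}$. In all cases,
$$x_d\le x_{d+1}+2\gamma_d.\tag{10}$$

Call stage $d$ *bad* if $v\ge d^2R_d^{-1/\alpha}$ and no arm is returned. The condition on $v$ implies that the test is run with $0\le\sigma\le1/\alpha$. By Lemma 3, a stage $d\ge d_0$ is bad with probability at most $2e^{-d^2}$.

*Invariant.* Let $d_0\le d\le D+1$, and suppose that no stage with index at least $d$ is bad. We claim that
$$x_d\le2d^2\gamma_d.\tag{11}$$
The proof is by downward induction. Since $R_{D+1}\le1$, we have $x_{D+1}\le1\le\gamma_{D+1}$. For the inductive step there are two cases.

- If an arm is returned, (11) follows from (9), the bound on $x_{d+1}$, the identity $\gamma_{d+1}=4^{1/\alpha}\gamma_d$, and (8).
- If no arm is returned, then $v<d^2R_d^{-1/\alpha}\le d^2\gamma_d$, because the stage is not bad. Hence $x_d=x_{d+1}\le v+\gamma_d\le2d^2\gamma_d$.

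*Expectation.* Let $d^*$ be the smallest $d\in\{d_0,\dots,D+1\}$ such that no stage with index at least $d$ is bad. By (10), (11) and the geometric growth of $\gamma_d$,
$$x_2\le x_{d^*}+2\sum_{d=2}^{d^*-1}\gamma_d\le C(d^*)^2\,4^{d^*/\alpha}B^{-1/\alpha}.$$
If $d^*=d+1>d_0$, then stage $d$ is bad. Therefore
$$\mathbb E[x_2]\le CB^{-1/\alpha}\Big(d_0^2\,4^{d_0/\alpha}+\sum_{d\ge d_0}2e^{-d^2}(d+1)^24^{(d+1)/\alpha}\Big).$$
The series converges, so $\mathbb E[x_2]\le CB^{-1/\alpha}$. Since $B>T/8$, the theorem follows. ∎
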